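# The Price of Learning Transfer Coefficients in Federated Estimation of Heterogeneous Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive federated estimators of causal effects learn from the data which sources resemble each other. We determine the statistical price of doing so. There are $m$ sources of $n$ records with a common conditional average treatment effect. Their propensity scores and baseline outcomes are Hölder smooth and are linked by an unknown transfer matrix of low rank. We find the minimax rates under integrated and pointwise loss, up to logarithmic factors and for all smoothness levels. They contain a new term, set by a spectral detection threshold, that depends on the two nuisance smoothness indices separately. Learning the transfer matrix can cost a polynomial factor even if all data are pooled. When the two indices are equal, three unknown types of sources make pointwise estimation as hard as $m$ unrelated sources. The integrated error can nevertheless be polynomially smaller. A one-round algorithm that learns separate transfer coefficients at each resolution attains the rates.

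## 1 Introduction

Which patients benefit from a drug? Which workers gain from a training programme? The records needed to answer such questions are often spread over many institutions. A treatment may act in the same way everywhere while the confounding differs, since each hospital has its own prescribing habits and standard of care. Some hospitals are alike in these respects, but the analyst rarely knows which.

Vo et al. (2022) address this with CausalRFF, which links the sources through transfer coefficients $\lambda^{s,v}$ learned from the data. They give lower bounds on parameter error that decrease as the coefficients grow. Those bounds treat the coefficients as given, do not concern the causal effect, and have no matching upper bounds. The question behind the method therefore remains: *can learned transfer coefficients do as well as known ones?*

Similarity matters because optimal estimators remove rough confounding by comparing pairs of records with nearby covariates. About $mn^2$ pairs lie within a source. If the sources are known to be alike, all $m^2n^2$ pairs can be used. If they only appear alike, differences too weak to detect can still bias the comparison.

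We make the following contributions:

- We determine the minimax rates when the transfer matrix is unknown (Theorem 2), and compare them with the rates when it is known (Theorem 1). This identifies when learning the matrix is free, when it helps in part, and when it is useless.
- We prove that the new term in the rate is unavoidable, even with pooled data and only three types of sources.
- We give an adaptive kernel algorithm, CausalSpec, that attains the rates. It needs no separation between types, no eigenvalue gap and no incoherence condition.

## 2 Related Work

**On causal inference:** Building on Robins et al. (2008, 2009), Kennedy et al. (2024) found the pointwise minimax rate for the conditional average treatment effect (CATE) from one source. Liu and Neykov (2026) showed that the $L_2$ rate is the same. Hou and Li (2026) established the pointwise rate for uniform covariates and showed that unknown rough covariate densities can slow it. These are the closest minimax results. Our final regression step is the second-order R-learner of Kennedy et al., with folds split as in Newey and Robins (2018). The lower bound in Theorem 1 adapts their mixtures, combined with Assouad's lemma as in Bonvini et al. (2023).

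**On federated and multi-task learning:** Xiong et al. (2023) federate estimators of average effects. Bhattacharya et al. (2025) show that similar nuisance functions can improve semiparametric estimation. Chen and Mukherjee (2026) adapt to unknown clusters of target parameters, and Shi et al. (2026) use a low-rank model for study-level functions. To our knowledge, the minimax cost of unknown similarity among nuisance functions has not been determined.

**On weak factors:** Zhu (2019) and Armstrong et al. (2022) study linear panels with possibly undetectable factors. In Zhu's regression model, weak factors do not change the rate. In our model they do. We borrow the use of debiased Gram matrices from unbalanced subspace estimation (Cai et al., 2021), and the second-moment method from spiked matrix models (Perry et al., 2018).

## 3 The Model

### 3.1 Problem Description

**Problem setting & notations.** There are $m$ independent sources. Source $s$ holds $n\ge2$ i.i.d. records $(X,W,Y)\in[0,1]^d\times\{0,1\}\times[-1,1]$, consisting of covariates, treatment and outcome. The covariates have density $p_s$, and
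$$P_s(W=1\mid X=x)=\pi_s(x),\qquad \mathbb E_s[Y\mid X=x,W=w]=\mu_s(x)+w\,\tau(x).$$
Put $N=mn$ and $M=mn^2$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that depend only on the fixed model parameters. The symbol $\mathcal L$ denotes a factor at most $C(\log N)^C$, which may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm.

**Causal effects of interest.** We estimate the CATE $\tau$. The *integrated risk* is $(\mathbb E\int(\hat\tau-\tau)^2)^{1/2}$, the population version of the usual $\sqrt{\epsilon_{\rm PEHE}}$. The *pointwise risk* at a given $x_0$ is $(\mathbb E|\hat\tau(x_0)-\tau(x_0)|^2)^{1/2}$.

### 3.2 Assumptions

- **(A1)** Consistency and no interference hold, and treatment is unconfounded given $X$ and the source. For a fixed $\eta\in(0,1/2)$, we have $\eta\le\pi_s\le1-\eta$.
- **(A2)** The densities $p_s$ are known and satisfy $\eta\le p_s\le1/\eta$. They may differ between sources.
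- **(A3)** The functions $\pi_s,\mu_s,\tau$ lie in Hölder balls of orders $\alpha,\beta,\gamma>0$, with a fixed radius at least one. The value $\gamma=\infty$ means that $\tau$ is constant, and then $1/\gamma=0$.
- **(A4)** $m\le n^\nu$ for a fixed finite $\nu\le2\gamma/d$.

Assumption (A1) permits unobserved confounders at the level of the source. Assumption (A4) says that each source expects at least a constant number of records within one regression bandwidth. For a constant effect it allows any polynomial number of sources. Minimax risks are taken in the worst case over the known densities, and our lower bounds use uniform densities.

### 3.3 The Transfer Structure

In CausalRFF, each function of source $s$ has the form $\sum_v\lambda^{s,v}g_v$. We keep the linear constraint that this expresses. For an $m\times m$ matrix $\Lambda=(\lambda^{s,v})$, let $\mathcal P(\Lambda)$ consist of the laws satisfying (A1)–(A3) for which
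$$(\pi_s(x))_{s\le m}\ \text{ and }\ (\mu_s(x))_{s\le m}\ \text{ lie in the column space of }\Lambda\text{ for every }x.$$
Let $\mathcal P_r$ be the union of $\mathcal P(\Lambda)$ over all $\Lambda$ of rank at most $r$. For example, sources of $r$ types correspond to $\lambda^{s,v}=1\{s\text{ and }v\text{ have the same type}\}$. The class $\mathcal P_m$ allows unrelated nuisance functions.

Write $\underline\sigma=\alpha\wedge\beta$ and $\bar\sigma=\alpha\vee\beta$. The rates involve the exponents
$$\Phi=2+\frac d\gamma+\frac d{\alpha+\beta},\qquad
\Psi=\begin{cases}\dfrac{4\underline\sigma+d}{\alpha+\beta},&\bar\sigma\le d/4,\\[2mm] 2+\dfrac d{2\bar\sigma},&\bar\sigma>d/4,\end{cases}$$
and the benchmark
$$\varepsilon_r=N^{-1/(2+d/\gamma)}\vee(N^2/r)^{-1/\Phi}.$$

## 4 CausalSpec: An Adaptive Federated Inference Algorithm

The algorithm takes the smoothness indices, a rank bound $r$ and a target accuracy $\varepsilon\in[\varepsilon_1,1]$.

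### 4.1 The Adaptive Kernel

**Local statistics.** For arrays of functions $F=(F_s)_{s\le m}$, put $\langle F,G\rangle=m^{-1}\sum_s\int F_sG_s$. A single function is identified with the array whose entries all equal it.

Each source forms four disjoint folds with independent Poisson$(n/8)$ sizes. If a source runs out of records, we return zero. This has probability at most $me^{-n/6}\lesssim1/N$, so we may analyse the algorithm as if records never run out.

A *mark* is a bounded function $V$ of a record. Let $\bar V_s(x)=\mathbb E_s[V\mid X=x]$. Summing over one fold of all sources gives
$$\hat V(F)=\frac8N\sum_i\frac{V_iF_{s_i}(X_i)}{p_{s_i}(X_i)},\qquad \mathbb E\hat V(F)=\langle\bar V,F\rangle,\qquad \operatorname{Var}\hat V(F)\lesssim\frac{\|F\|^2}N.\tag{1}$$

**Windows.** Partition $[0,1]^d$ into $H=h^{-d}$ dyadic cubes, called windows, with $\varepsilon^{1/\gamma}\le h<2\varepsilon^{1/\gamma}$. By (A4),
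$$H\le\varepsilon^{-d/\gamma}\le n,\qquad H/N\le\varepsilon^2.\tag{2}$$
On each window, let $\rho=(\rho_j)$ be a basis of the polynomials of degree less than $\gamma$, orthonormal for the uniform probability on that window. For $\gamma=\infty$, take $\rho=1$.

**Resolutions.** Cells of level $l$ are the $k_l=2^{ld}$ dyadic cubes of side $\delta_l=2^{-l}$. Let $\mathcal V_l$ consist of the functions that are polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil+\deg\rho$ on each cell. The space $\mathcal V_{l+1}\ominus\mathcal V_l$ has an orthonormal basis $(\varphi_j)$ with a fixed number of functions supported on each cell, all bounded by $C\sqrt{k_l}$ (Alpert, 1993).

The *level-$l$ matrix* of an array $F$ has entries $A_{sj}=m^{-1/2}\int F_s\varphi_j$. We write $A_I$ for its columns in a window $I$, and $A_S$ for its columns in a set $S$ of windows.

Let $l_0$ be the first level with $k_l\ge n$. Let $l_1$ be the first level $l\ge l_0$ with $\delta_l^{\alpha+\beta}\le\varepsilon$. Transfer takes place at the levels $l_0\le l<l_1$, where $k_l\le\varepsilon^{-d/(\alpha+\beta)}\le N^2$.

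**Adaptive modeling.** Given orthogonal projection matrices $P_l$ and $Q_{l,I}$, define an orthogonal projection $\Pi$ on arrays. It keeps the $\mathcal V_{l_0}$ component of every source and discards the levels $l\ge l_1$. At each remaining level it maps
$$A_I\longmapsto A_I-(1-P_l)A_I(1-Q_{l,I}).\tag{3}$$
The kernel of $\Pi$ is our adaptive kernel. The entries of $P_l$ are the transfer coefficients at resolution $l$, and $Q_{l,I}$ selects a few features that every source fits separately. Let $\Pi_I$ be the restriction of $\Pi$ to window $I$.

### 4.2 Learning the Transfer Coefficients

Fix a level and a mark $V\in\{Y,\rho_1W,\rho_2W,\dots\}$. Under $\mathcal P_r$, the level matrix $A$ of $\bar V$ has rank at most $r$. By (1), folds 1 and 2 give independent unbiased estimates $\hat A$ and $\hat A'$. Put $\omega=\sqrt{k_l/M}$, and let $D_S\asymp k_l|S|/H$ be the number of columns of $A_S$.

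Call the level *scanned* if the loss is integrated, $\bar\sigma>d/4$ and $\omega\le\delta_l^{2\bar\sigma}$. Otherwise call it *ordinary*. We define a family $\mathcal F$ of sets of windows, with tolerances $t_S$.

- At an ordinary level, $\mathcal F$ has one member. It is the set of all windows for integrated loss, and the window containing $x_0$ for pointwise loss. Put $t_S=\sqrt{mD_S}/N+\omega^2$.
- At a scanned level, $\mathcal F$ contains all nonempty sets of windows. Put $t_S=\sqrt{mD_S}/N+|S|/\sqrt{HN}$.

Choose subspaces $\mathcal U$ and $\mathcal W$ of dimension at most $r$ that minimize, respectively and to within an additive one,
$$\max_{S\in\mathcal F}\ \max_{u\perp\mathcal U,\ \|u\|\le1}\frac{u^\top\hat A_S\hat A_S'^\top u}{t_S+m/N},
\qquad
\max_{S\in\mathcal F}\ \max_{v\perp\mathcal W_S,\ \|v\|\le1}\frac{v^\top\hat A_S^\top\hat A'_Sv}{t_S+D_S/N}.\tag{4}$$
Vectors in $\mathcal U$ are indexed by sources. Vectors in $\mathcal W$ are indexed by columns, and $\mathcal W_S$ consists of their restrictions to $S$.

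Let $P_l$ project onto the sum of the spaces $\mathcal U$ over the marks. Let $Q_{l,I}$ project onto the sum of the spaces $\mathcal W_I$.

### 4.3 Computing Causal Effects

Using folds 3 and 4, define for marks $U,V$
$$T_I(U,V)=H\Big\{\widehat{UV}^{(3)}(1_I)-\sum_F\hat U^{(3)}(F)\,\hat V^{(4)}(F)\Big\},$$
where $F$ runs over an orthonormal basis of the range of $\Pi_I$. Apply this entrywise to obtain $\hat\Gamma=T_I(\rho W,\rho^\top W)$ and $\hat R=T_I(\rho W,Y)$. On window $I$, return
$$\hat\tau(x)=\rho(x)^\top\hat\Gamma^{-1}\hat R$$
if the smallest singular value of $\hat\Gamma$ is at least $\eta/4$, and zero otherwise.

**Remark.** The server needs one round of feature sums from each source. Fine-resolution sums can be revealing, and we claim no formal privacy guarantee. At ordinary levels, (4) is solved by the leading eigenvectors of the symmetrized Gram matrices. The algorithm therefore runs in polynomial time for pointwise loss, for a constant effect, and whenever $\bar\sigma\le d/4$. We make no such claim in the remaining case.

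## 5 Minimax Rates

We first state the benchmark. For $r=1$ it is the known single-source rate with $N$ records.

**Theorem 1 (Known transfer coefficients).** *Assume (A1)–(A4) and let $1\le r\le m$. Under either loss,*
$$\sup_{\operatorname{rank}\Lambda\le r}\ \inf_{\hat\tau}\ \sup_{\mathcal P(\Lambda)}\ \mathrm{risk}(\hat\tau)\ \asymp\ \varepsilon_r .$$
*In particular, the rate for unrelated sources is $\varepsilon_m=N^{-1/(2+d/\gamma)}\vee(mn^2)^{-1/\Phi}$.*

The main result concerns an unknown $\Lambda$.

**Theorem 2 (Learned transfer coefficients).** *Assume (A1)–(A4) and let $3\le r\le C(\log N)^C$. Put*
$$\varepsilon^*=\begin{cases}\varepsilon_1\vee(mn^2)^{-1/\Psi}&\text{for integrated loss},\\ \varepsilon_1\vee(mn^2)^{-1/(\Psi+d/\gamma)}&\text{for pointwise loss}.\end{cases}$$
*Then*
$$\varepsilon^*\ \lesssim\ \inf_{\hat\tau}\ \sup_{\mathcal P_r}\ \mathrm{risk}(\hat\tau)\ \le\ \mathcal L\,\varepsilon^* .$$
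*The lower bound holds for estimators that see all the data, with sources of at most three types. CausalSpec with $\varepsilon=\varepsilon^*$ attains the upper bound.*

The proofs are in the Appendix. Running the algorithm with $r=\lceil\log N\rceil$ covers every fixed rank, so the rank need not be known.

**Where the exponent comes from.** At resolution $\delta$, smoothness allows nuisance perturbations of sizes $\delta^\alpha$ and $\delta^\beta$. In a region of volume $h^d$, an unknown pattern across sources stays hidden while its size is below $(M'\delta^d)^{-1/4}$, where $M'=Mh^d$. The hidden confounding bias is therefore
$$g(\delta)=\big(\delta^\alpha\wedge(M'\delta^d)^{-1/4}\big)\big(\delta^\beta\wedge(M'\delta^d)^{-1/4}\big).$$
Let $M'\ge1$ and let $\delta$ decrease from one. Then $g$ increases until $\delta=M'^{-1/(4\bar\sigma+d)}$. It is next proportional to $\delta^{\bar\sigma-d/4}$ until $\delta=M'^{-1/(4\underline\sigma+d)}$, and afterwards it decreases. Evaluating at the appropriate breakpoint gives
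$$\max_{0<\delta\le1}g(\delta)=M'^{-1/\Psi}.\tag{5}$$
Theorem 2 shows that this is the only additional cost. Under integrated loss, evidence about the pattern can be combined across all windows, so the relevant volume is one.

**Result and discussion (I): the value of similarity.** Learning $\Lambda$ is free, up to logarithms, exactly when the new term does not exceed $\varepsilon_1$. We always have $\Psi+d/\gamma\le\Phi$, with equality if and only if $\alpha=\beta$. In that case the pointwise risk with three unknown types has order exactly $\varepsilon_m$, with no logarithmic gap. Similarity then gives no improvement in the pointwise rate.

For example, take $d=\gamma=8$, $\alpha=\beta=1$ and $m=n$.

| Sources | Integrated risk | Pointwise risk |
|---|---|---|
| Three known types | $n^{-4/7}$ | $n^{-4/7}$ |
| Three unknown types | $n^{-1/2}$, up to logarithms | $n^{-3/7}$ |
| Unrelated | $n^{-3/7}$ | $n^{-3/7}$ |

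**Result and discussion (II): root-$N$ estimation.** Let the effect be constant and $m\asymp n^\nu$. Comparing exponents gives necessary and sufficient conditions for the rate $N^{-1/2}$, up to logarithms.

| Transfer matrix | Condition |
|---|---|
| Known, fixed rank | $\alpha+\beta\ge d/2$ |
| Unknown, fixed rank bound $r\ge3$ | $\alpha+\beta\ge d/2$ and $\max(\alpha,\beta)\ge(1+\nu)d/4$ |
| Unrestricted | $(\alpha+\beta)/2\ge(1+\nu)d/4$ |

Thus, in the condition that limits the number of sources, learning the similarity replaces the average smoothness by the larger one.

**Result and discussion (III): confidence intervals.** Consider any interval for $\tau(x_0)$ with 90% coverage over $\mathcal P_3$. There is a law with identical sources and randomized treatment under which its length is $\gtrsim(mn^2)^{-1/(\Psi+d/\gamma)}$ with probability at least $0.3$ (Appendix D.2). A preliminary test of homogeneity cannot remove this cost.

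## 6 Conclusion

We have determined, up to logarithmic factors, how accurately a shared causal effect can be estimated when a low-rank similarity among sources must be learned. The price is the largest confounding bias that fits below a spectral detection threshold.

The lower bounds also apply to any larger model, including models with source-specific effects or individual latent confounders. The upper bounds assume a common effect, known smoothness and known covariate densities. Removing these assumptions, treating unknown matrices of polynomially growing rank, and solving (4) efficiently at scanned levels remain open.

# Appendix

## A The Risk for a Given Kernel

For an array $F$ with level-$l$ matrix $A$, define the residual seminorm
$$|F|_{l,I}=\sqrt H\,\|(1-P_l)A_I(1-Q_{l,I})\|_F .$$
Let $e_{l,I}$ be the largest of $|\bar Y|_{l,I}$ and the $|\rho_j\pi|_{l,I}$. Put
$$b_{l,I}=(\delta_l^\alpha\wedge e_{l,I})(\delta_l^\beta\wedge e_{l,I}).$$

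**Lemma 1.** *Conditionally on folds 1 and 2, every window $I$ satisfies*
$$\mathbb E\sup_I|\hat\tau-\tau|^2\lesssim\varepsilon^2+\frac{H^2\operatorname{rank}\Pi_I}{N^2}+\Big(\sum_{l_0\le l<l_1}b_{l,I}\Big)^2 .$$

*Proof.* We treat the variance, the bias and the inversion in turn.

**(I) The variance.** By (1),
$$\mathbb ET_I(U,V)=H\{\langle\overline{UV},1_I\rangle-\langle\Pi_I\bar U,\bar V\rangle\}.\tag{6}$$
The sum in $T_I$ is the inner product of two independent vectors of dimension $\operatorname{rank}\Pi_I$. Their means have squared norm $O(1/H)$, and their covariance matrices have norm $O(1/N)$. The first term of $T_I$ is controlled directly by (1). Hence
$$\operatorname{Var}T_I(U,V)\lesssim H/N+H^2\operatorname{rank}\Pi_I/N^2.\tag{7}$$

**(II) The bias.** On $I$, write $\tau=\rho^\top\theta+\Delta$ with $\|\theta\|\lesssim1$ and $|\Delta|\lesssim\varepsilon$. Then
$$\hat R-\hat\Gamma\theta=T_I(\rho W,Y-W\tau)+T_I(\rho W,W\Delta).$$
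By (6), its $j$th coordinate has mean
$$H\langle(1-\Pi)(\rho_j\pi1_I),\,(1-\Pi)(\mu1_I)\rangle+O(\varepsilon).$$

For $l\ge l_0$, the functions $\rho_j\pi_s$ and $\mu_s$ are uniformly within $C\delta_l^\alpha$ and $C\delta_l^\beta$ of $\mathcal V_l$. The levels $l\ge l_1$ therefore contribute $O(\delta_{l_1}^{\alpha+\beta})=O(\varepsilon)$ in total. Each level $l_0\le l<l_1$ contributes at most $|\rho_j\pi|_{l,I}\,|\mu|_{l,I}$.

Since $\mu=\bar Y-\theta^\top\rho\pi-\Delta\pi$ on $I$,
$$|\rho_j\pi|_{l,I}\lesssim\delta_l^\alpha\wedge e_{l,I},\qquad|\mu|_{l,I}\lesssim\delta_l^\beta\wedge(e_{l,I}+\varepsilon).$$
As $\sum_l\delta_l^\alpha\lesssim1$, it follows that
$$\|\mathbb E(\hat R-\hat\Gamma\theta)\|\lesssim\varepsilon+\sum_lb_{l,I}.$$

**(III) The inversion.** For a unit vector $t$, let $f=t^\top\rho\,1_I$. Because $\Pi_I$ is an orthogonal projection,
$$t^\top(\mathbb E\hat\Gamma)t=H\{\langle f^2,\pi\rangle-\|\Pi_I(f\pi)\|^2\}\ge H\langle f^2,\pi-\pi^2\rangle\ge\eta/2 .$$
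So the estimator is set to zero only if $\|\hat\Gamma-\mathbb E\hat\Gamma\|\ge\eta/4$. In either case,
$$\sup_I|\hat\tau-\tau|\lesssim\varepsilon+\|\hat R-\hat\Gamma\theta\|+\|\hat\Gamma-\mathbb E\hat\Gamma\| .$$
Now apply (2), (7) and part (II). ∎

Suppose that all $P_l$ have rank $O(r)$ and all $Q_{l,I}$ have rank at most $r'$. Then (3) gives
$$\operatorname{rank}\Pi_I\lesssim N/H+r\varepsilon^{-d/(\alpha+\beta)}/H+r'm\log N.$$
By (2), this implies
$$H^2\operatorname{rank}\Pi_I/N^2\lesssim\varepsilon^2\big(1+r\varepsilon^{-\Phi}/N^2+r'\log N\big).\tag{8}$$

## B The Accuracy of the Learned Kernel

We use two standard inequalities.

*Matrix Bernstein* (Tropp, 2015, Theorem 6.1.1). Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le K$. Put $v=\|\sum\mathbb EZ_iZ_i^\top\|\vee\|\sum\mathbb EZ_i^\top Z_i\|$. Then
$$P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2v+2Kt/3)}.$$

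*Convex concentration* (from the convex distance inequality of Talagrand, 1995, Theorem 4.1.1). A convex function of independent vectors of norm at most $K$, which is 1-Lipschitz for the Euclidean norm, exceeds its median by $t$ with probability at most $2e^{-t^2/(16K^2)}$.

**Lemma 2.** *Under the assumptions of Theorem 2, with probability at least $1-1/N$,*
$$\sum_{I\in S}e_{l,I}^2\le\mathcal L\,H\,t_S\qquad\text{for every }l_0\le l<l_1\text{ and every }S\in\mathcal F.$$

*Proof.* There are $O(\log N)$ levels and $O(1)$ marks, so fix one of each and write $k=k_l$. Every probabilistic bound below holds with probability $1-N^{-C}$, where $C$ can be made as large as needed. Put $E=\hat A-A$ and $E'=\hat A'-A$.

**(I) Reduction to bounded noise.** Divide the matrices into blocks indexed by a source $s$ and a cell $J$. Poisson sampling makes the blocks independent. One record changes one block by $O(\sqrt{mk}/N)=O(\omega)$. The entries of $A$ are $O((mk)^{-1/2})$ and $mk\ge N$, so (1) gives $\mathbb E\|\hat A_{sJ}\|^2\lesssim1/N$.

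The number of records in a block is Poisson with bounded mean, because $k\ge n$. Set a block to zero if this number exceeds a large multiple of $\log N$. With the required probability no block changes. The mean matrix changes by at most $N^{-C}$, which is negligible because $t_S\ge1/N$ and all norms are polynomial in $N$. We may thus assume that the blocks of $E$ and $E'$ are independent and centered, with
$$\|E_{sJ}\|\le\mathcal L\omega,\qquad\mathbb E\|E_{sJ}\|^2\lesssim1/N .$$

Let $O$ and $O'$ be fixed matrices with $j$ and $j'$ orthonormal columns. As a sum over blocks, $O^\top EO'$ has variance parameter $v\lesssim(j+j')/N$. Matrix Bernstein gives
$$\|O^\top EO'\|\le\mathcal L\big(\sqrt{(j+j')/N}+\omega\big).\tag{9}$$

**(II) The noise in the Gram matrices.** Put $x=\sqrt{m/N}$ and $y=\sqrt{D_S/N}$. Let $O_S$ and $O'_S$ be orthonormal bases of the column and row spaces of $A_S$. Each has at most $m\wedge D_S$ columns. We claim that, for all $S\in\mathcal F$,
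$$\begin{aligned}\|E_SE_S'^\top\|+\|E_SO'_S\|^2&\le\mathcal L(t_S+x^2),\\ \|E_S^\top E'_S\|+\|O_S^\top E_S\|^2&\le\mathcal L(t_S+y^2).\end{aligned}\tag{10}$$
By symmetry, the same bounds then hold with $E$ and $E'$ exchanged.

*Ordinary levels.* Here $t_S=xy+\omega^2$. The terms involving $O_S$ and $O'_S$ are bounded by (9). That inequality also gives $\|E'_S\|\le\mathcal L(x+y+\omega)$. It bounds the norm of each column of $E'_S$ by $\mathcal L(x+\omega)$, and that of each row by $\mathcal L(y+\omega)$.

Given $E'$, the matrix $E_SE_S'^\top$ is a sum over independent blocks, with
$$K\le\mathcal L\omega(x+\omega),\qquad v\lesssim\frac{\|E'_S\|_F^2\vee m\|E'_S\|^2}N\le x^2\|E'_S\|^2 .$$
Its norm is therefore at most $\mathcal L\{x(x+y+\omega)+\omega^2\}\le\mathcal L(t_S+x^2)$. The same calculation with $x$ and $y$ exchanged bounds $E_S^\top E'_S$.

*Scanned levels.* There are at most $H^j$ sets of $j$ windows. Assign to each $S$ a pair $(O,O')$, independently of $E$. Convex concentration and a union bound show that (9) holds for all $S$ simultaneously, with $\omega$ replaced by $z=\omega\sqrt{|S|}$.

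Apply this to $O_S$, to $O'_S$, and to bases of the row and column spaces of $E'_S$. It also gives $\|E'_S\|\le\mathcal L(x+y+z)$. The left sides of (10) are then at most
$$\mathcal L(x+z)(x+y+z)\qquad\text{and}\qquad\mathcal L(y+z)(x+y+z).$$
Since $H\le n$, we have $z^2=k|S|/(nN)\lesssim y^2$. At a scanned level, $\omega^2\le\delta_l^{4\bar\sigma}\le1/k$, and so
$$yz\asymp\omega\sqrt k\,\frac{|S|}{\sqrt{HN}}\le\frac{|S|}{\sqrt{HN}} .$$
Thus $xy+xz+yz+z^2\lesssim t_S$, which proves (10).

**(III) The residuals.** Expand $\hat A_S\hat A_S'^\top$. For $\|u\|\le1$, each cross term is controlled by
$$|u^\top E_SA_S^\top u|\le\tfrac14\|A_S^\top u\|^2+\|E_SO'_S\|^2.$$
Together with (10), this gives
$$\big|u^\top\hat A_S\hat A_S'^\top u-\|A_S^\top u\|^2\big|\le\tfrac12\|A_S^\top u\|^2+\mathcal L(t_S+x^2).\tag{11}$$

By (11), the column space of $A$ makes the first criterion in (4) at most $\mathcal L$. So does the chosen $\mathcal U$. Applying (11) again gives $\|A_S^\top u\|^2\le\mathcal L(t_S+x^2)$ for all unit $u\perp\mathcal U$. Since $\operatorname{rank}A\le r\le\mathcal L$,
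$$\|(1-P_l)A_S\|_F^2\le\mathcal L(t_S+x^2).$$

The transposed argument, starting from the row space of $A$, gives $\|A_Sv\|^2\le\mathcal L(t_S+y^2)$ for all unit $v\perp\mathcal W_S$. Since $\mathcal W_S\subset\bigoplus_{I\in S}\mathcal W_I$,
$$\sum_{I\in S}\|A_I(1-Q_{l,I})\|_F^2\le\mathcal L(t_S+y^2).$$
The two-sided residual satisfies both bounds, and $x^2\wedge y^2\le xy\le t_S$. Summing over the marks completes the proof. ∎

## C Proof of Theorem 1

### C.1 The Upper Bound

Take $\varepsilon=\varepsilon_r$. Let every $P_l$ project onto the column space of $\Lambda$, and let $Q_{l,I}=0$. Then every $e_{l,I}$ vanishes. Lemma 1 and (8) give risk $O(\varepsilon_r)$.

### C.2 A Construction for Both Lower Bounds

We use uniform covariates and outcomes in $\{-1,1\}$, and write $\tilde w=2w-1$. The submodel $\pi_s=1/2$, $\mu_s=0$ gives the regression lower bound $N^{-1/(2+d/\gamma)}$ (Tsybakov, 2009, Chapter 2). It therefore suffices to prove a further lower bound $\varepsilon\le1$ when it exceeds this rate. In that case $h=\varepsilon^{1/\gamma}$ satisfies
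$$Nh^d\varepsilon^2\ge1,\qquad nh^d\ge1.\tag{12}$$

Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1,1)^d$, and equal to one on $[-1/2,1/2]^d$. Define the *random phase*
$$\phi(x)=\sum_{j\in\mathbb Z^d}\vartheta_j\,\psi(x/\delta-j),\qquad\vartheta_j\ \text{i.i.d. uniform on }[0,2\pi].$$
At every $x$, some coefficient $\psi(x/\delta-j)$ equals one. Hence $\phi(x)$ is uniform modulo $2\pi$. The restrictions of $\phi$ to sets at pairwise $\ell_\infty$ distance at least $2\delta$ are mutually independent.

The *envelope* of a cube with center $x_*$ and side $h$ is $B(x)=\psi(2(x-x_*)/h)$. For a constant effect we instead use $h=1$ and $B\equiv1$.

If $\delta\le h$, the derivatives of order $j$ of $B\cos(\zeta+\phi)$ are $O(\delta^{-j})$, uniformly in $\zeta$ and $\vartheta$. Consequently, the laws below satisfy (A1)–(A3) whenever
$$\delta\le h,\qquad a\le c\delta^\alpha,\qquad b\le c\delta^\beta,\qquad ab\le c\varepsilon\tag{13}$$
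for a small constant $c$. In particular, $\tau_0=abB^2$ has small Hölder norms of both orders $\gamma$ and $\beta$.

### C.3 The Lower Bound

Divide the sources into $r$ known groups, each with at most $N'=2N/r$ records. Let $\Lambda$ be the corresponding block matrix. Take
$$\varepsilon=(N^2/r)^{-1/\Phi},\qquad\delta=c\,\varepsilon^{1/(\alpha+\beta)},\qquad a=c\delta^\alpha,\qquad b=c\delta^\beta .$$
Then $(N^2/r)h^d\delta^d\varepsilon^2=c^d$. By (12), $(N/r)\delta^d\le c^d$. Since $N/r\ge n$, also $\delta\le h$, and (13) holds.

**(I) Two hypotheses on one cube.** Give each group an independent phase and put $G=B\cos\phi$. The conditional probabilities of $(\tilde w,y)$ given $x$ are
$$q_1=\tfrac14(1+\tilde waG)(1+ybG),\qquad
q_0=\begin{cases}\tfrac14(1+\tilde waG)(1+\tilde wy\tau_0/2),&a\ge b,\\ \tfrac14(1+ybG+\tilde wy\tau_0/2),&a<b.\end{cases}$$
The CATE is zero under $q_1$ and equals $\tau_0$ under $q_0$.

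**(II) Their divergence.** Condition on the covariates. Join two records in the cube if they belong to the same group and are less than $2\delta$ apart. After averaging over the phases, different connected components are independent under each hypothesis. An isolated record has the same law under both, because $\mathbb EG=0$ and $\mathbb EG^2=B^2/2$.

For a component of size $j\ge2$, put
$$F_a=\prod_i(1+\tilde w_iaG_i),\qquad F_b=\prod_i(1+y_ibG_i).$$
Suppose $a\ge b$. The linear terms of $F_b$ have mean zero, so
$$|\mathbb EF_aF_b-\mathbb EF_a|\le|\mathbb E(F_a-1)(F_b-1)|+|\mathbb E(F_b-1)|\le C^j(ab+b^2).$$
Also $|\mathbb E\prod_i4q_0-\mathbb EF_a|\le C^jab$. For $a<b$, exchange the roles of $F_a$ and $F_b$. In both cases $4q_0\ge1/2$. The $\chi^2$ divergence on the component, and hence its Kullback–Leibler divergence, is therefore at most $C^j(ab)^2$.

Counting spanning trees, the expected number of connected sets of $j$ records in one group is at most
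$$\frac{N'^j}{j!}\,j^{j-2}h^d(4\delta)^{d(j-1)}\le e^jN'h^d\{N'(4\delta)^d\}^{j-1}.$$
For small $c$, the sum over $j\ge2$ is geometric. The total divergence is at most
$$C(N^2/r)h^d\delta^d(ab)^2\le Cc^4.$$

**(III) The minimax lower bound.** For pointwise loss, center the cube at $x_0$. The two mixtures are close and their effects differ by $ab\asymp\varepsilon$, which gives the bound.

For integrated loss, use $\lfloor1/h\rfloor^d$ disjoint cubes with independent phases, and choose $q_0$ or $q_1$ separately on each. Changing one choice costs the divergence just computed. It changes $\tau$ by order $\varepsilon^2h^d$ in squared $L_2$ norm. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim\varepsilon$. ∎

## D Proof of Theorem 2

### D.1 The Upper Bound

Take $\varepsilon=\varepsilon^*$. By (8), the rank term in Lemma 1 is at most $\mathcal L\varepsilon^2$. We always have $\sum_lb_{l,I}\lesssim1$, so the failure event of Lemma 2 adds only $O(1/N)$ to the squared risk. There are $O(\log N)$ levels. It remains to bound the contribution of each by $\mathcal L\varepsilon$ on the event of Lemma 2. Write $\delta=\delta_l$.

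**(I) Pointwise loss.** Put $\omega'=\sqrt H\omega=(Mh^d\delta^d)^{-1/2}$. For the window containing $x_0$, Lemma 2 gives $e_{l,I}^2\le\mathcal L(\omega'+\omega'^2)$. Since $\delta\le1$, the term $\omega'^2$ can be dropped inside the minima that define $b_{l,I}$. By (5),
$$b_{l,I}\le\mathcal L(Mh^d)^{-1/\Psi}\le\mathcal L\varepsilon,$$
where we used $Mh^d\ge M\varepsilon^{d/\gamma}\ge\varepsilon^{-\Psi}$.

**(II) Integrated loss at ordinary levels.** Lemma 2 gives $H^{-1}\sum_Ie_{l,I}^2\le\mathcal L(\omega+\omega^2)$. Therefore
$$\Big(H^{-1}\sum_Ib_{l,I}^2\Big)^{1/2}\le\mathcal L\,\delta^{\bar\sigma}\big(\delta^{\underline\sigma}\wedge\sqrt\omega\big).$$
If $\omega>\delta^{2\bar\sigma}$, the right side is $\mathcal Lg(\delta)$ with $M'=M$. Otherwise $\bar\sigma\le d/4$, because the level is ordinary. Then $\delta^{\bar\sigma}\sqrt\omega$ is nonincreasing in $\delta$. It is thus at most its value at $\delta=M^{-1/(4\bar\sigma+d)}$, where it equals $g$. In both cases (5) gives the bound $\mathcal LM^{-1/\Psi}\le\mathcal L\varepsilon$.

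**(III) Integrated loss at scanned levels.** Order the residuals as $e_{(1)}\ge\dots\ge e_{(H)}$. Applying Lemma 2 to the $j$ windows with the largest residuals gives
$$e_{(j)}^2\le\mathcal L\big(\omega\sqrt{H/j}+\sqrt{H/N}\big).$$
Since $b_{l,I}\le e_{l,I}^2$ and $\sum_{j\le H}1/j\le\mathcal L$,
$$H^{-1}\sum_Ib_{l,I}^2\le\mathcal L(\omega^2+H/N).$$
At a scanned level, $\omega=g(\delta)\le M^{-1/\Psi}\le\varepsilon$. Also $H/N\le\varepsilon^2$ by (2). This proves the upper bound.

### D.2 The Lower Bound

The bound $\varepsilon_1$ follows from Appendix C with one group. For the new term, choose the parameters as follows.

- For integrated loss, take $h=1$, $B\equiv1$ and $\varepsilon=M^{-1/\Psi}$.
- For pointwise loss, take $\varepsilon=M^{-1/(\Psi+d/\gamma)}$, $h=\varepsilon^{1/\gamma}$ and the envelope at $x_0$, with $B\equiv1$ if $\gamma=\infty$.

In both cases $\varepsilon=(Mh^d)^{-1/\Psi}$. Let $\delta$ attain the maximum in (5) for $M'=Mh^d$, and put
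$$\omega'=(Mh^d\delta^d)^{-1/2},\qquad a=c(\delta^\alpha\wedge\sqrt{\omega'}),\qquad b=c(\delta^\beta\wedge\sqrt{\omega'}).$$
Then $ab=c^2\varepsilon$ and $\varepsilon\le\omega'$. The last inequality reads $(Nh^d\varepsilon^2)(n\delta^d)\le1$. For pointwise loss, (12) now gives $\delta\le h$. For integrated loss, $\delta\le1=h$. So (13) holds.

**(I) The two hypotheses.** Under $\mathbb P_0$, every source has conditional probabilities
$$q_0=\tfrac14(1+\tilde wy\,\tau_0/2).$$
The sources are identical, treatment is randomized, and the CATE is $\tau_0=abB^2$.

Under $\mathbb P_1$, draw one phase $\phi$ and independent types $\zeta_s$, uniform on $\{0,2\pi/3,4\pi/3\}$. Source $s$ has
$$q_s=\tfrac14(1+\tilde waG_s)(1+ybG_s),\qquad G_s=B\cos(\zeta_s+\phi).$$
Every realization has at most three types of sources and CATE zero. The difference between the conditional probabilities is
$$4(q_s-q_0)=(\tilde wa+yb)B\cos(\zeta_s+\phi)+\tfrac12\tilde wy\,abB^2\cos(2\zeta_s+2\phi).\tag{14}$$
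This has mean zero over $\zeta_s$ for fixed $\phi$. It also has mean zero over $\phi$ for fixed $\zeta_s$.

**(II) Their divergence.** Let $q'_s$ come from an independent copy $(\zeta',\phi')$. For each cube $J$ in a grid of side $\delta$, put
$$\xi_{sJ}=n\int_{J\cap[0,1]^d}\sum_{\tilde w,y}\frac{(q_s-q_0)(q'_s-q_0)}{q_0}\,dx .$$
Then $|\xi_{sJ}|\lesssim n\delta^d(a\vee b)^2$, and only $O((h/\delta)^d)$ cubes contribute. The second-moment identity gives
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\prod_s\Big(1+\frac1n\sum_J\xi_{sJ}\Big)^n\le\mathbb E\exp\sum_{s,J}\xi_{sJ}.$$

Color the cubes by their grid indices modulo three. By convexity, it suffices to bound $\mathbb E\exp(3^d\sum_{s,J}\xi_{sJ})$ with $J$ restricted to one color. Cubes of one color are at least $2\delta$ apart.

Given $(\phi,\phi')$, the rows of $(\xi_{sJ})$ are independent and, by (14), centered. Given $(\zeta,\zeta')$, the same holds for its columns. Symmetrizing first the rows and then the columns bounds the expectation by $\mathbb Ee^Z$, where
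$$Z=4\cdot3^d\sum_{s,J}\epsilon_s\epsilon'_J\,\xi_{sJ}$$
and the $\epsilon_s,\epsilon'_J$ are independent uniform signs.

Condition on $\xi$. Then $Z$ is centered, and
$$\|Z\|_2^2\lesssim m(h/\delta)^d(n\delta^d)^2(a\vee b)^4=(a\vee b)^4/\omega'^2\le c^4 .$$
A polynomial of degree two in independent signs satisfies $\|Z\|_j\le(j-1)\|Z\|_2$ for $j\ge2$ (O'Donnell, 2014, Theorem 9.21). For small $c$,
$$\mathbb Ee^Z\le1+\sum_{j\ge2}(e\|Z\|_2)^j\le2 .$$
Thus $\chi^2(\mathbb P_1\|\mathbb P_0)\le1$, and the total variation distance is at most $1/2$.

**(III) The minimax lower bound.** The effects under the two hypotheses are $c^2\varepsilon$ apart in the chosen loss. Every estimator therefore has error at least $c^2\varepsilon/2$, with probability at least $1/4$, under $\mathbb P_0$ or under some component of $\mathbb P_1$. This proves Theorem 2. ∎

For the claim about confidence intervals in Section 5, use the pointwise construction. If $\varepsilon$ exceeds the regression rate, an interval with 90% coverage contains $\tau_0(x_0)$ with $\mathbb P_0$-probability at least $0.9$, and contains zero with $\mathbb P_0$-probability at least $0.4$. It thus has length at least $c^2\varepsilon$ with probability at least $0.3$. Otherwise, the same argument applies to the usual two regression hypotheses, both of which have identical sources and randomized treatment.
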